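\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vB}{\boldsymbol{B}}
\newcommand{\vb}{\boldsymbol{b}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Et}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\Hh}{\mathbb{H}}
\DeclareMathOperator{\I}{\mathbb{I}}
\DeclareMathOperator{\D}{\mathbb{D}}
\newcommand{\rbmd}{\mathsf{R}_{\textnormal{BMD}}}
\newcommand{\rtag}{\mathsf{R}_{\textnormal{tag}}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\EG}{E_{\textnormal{G}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Shaped Bit-Metric Decoding with Memory\\ Achieves the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
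\maketitle

\begin{abstract}
Bit-metric decoding (BMD) scores a code word by a product of metrics, one for each bit-level. It is shown that BMD achieves the mutual information of every memoryless channel with binary input labels, for every input distribution, if each bit-metric may have memory along its own level. One bit-metric, independent of channel and code and with slowly growing memory, suffices. For channel-dependent bit-metrics that factor over blocks of $k$ symbols, a new rate expression is derived whose gap to the mutual information is at most $2^{-ck}$ for large $k$, where $c>0$ depends on the channel and the input distribution. This rate is achieved by cosets of binary linear codes. Exponential decay is the best possible in general: for a class of discrete channels, all codes and all such bit-metrics leave a gap of at least $2^{-c'k}$. In an example, memory two achieves a rate that no code achieves with memoryless bit-metrics.
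\end{abstract}

\section{Introduction}

In bit-interleaved coded modulation (BICM) \cite{zehavi,caire}, each channel input carries a label $\vB=(B_1,\dotsc,B_m)$ of $m$ bits. The receiver computes one metric per bit-level and multiplies these metrics. This is called \emph{bit-metric decoding} (BMD). For a memoryless channel with output $Y$, B\"ocherer \cite[Theorem~1]{boc} proved that BMD achieves
\begin{align}
\rbmd=\Bigl[\Hh(\vB)-\sum_{i=1}^m\Hh(B_i|Y)\Bigr]^+\label{eq:rbmd}
\end{align}
for any distribution of $\vB$. A positive $\rbmd$ equals the mutual information $\I(\vB;Y)$ only if the bit-levels are conditionally independent given $Y$.

For independent bit-levels, \eqref{eq:rbmd} goes back to \cite{martinez,guillen}. Larger rates follow from the LM rate, which is applied to BICM in \cite{peng,martinez15}. The LM rate of a given metric can in turn be improved by coding over product alphabets \cite{cn} and by superposition coding \cite{scarlett}. These methods change the code and keep the metric memoryless. Other methods give up the product over the levels. Multistage decoding \cite{wachsmann} passes decisions between levels, and Studer \cite{studer} adds metrics for pairs of bits of one label. Merhav and B\"ocherer \cite{merhav} use a symbol metric to attain $\I(\vB;Y)$ and the constant composition error exponent with shaped linear codes.

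In this paper, we keep the product over the levels and raise \eqref{eq:rbmd} to $\I(\vB;Y)$, which no decoder can exceed. The definition of BMD in \cite{boc} lets a bit-metric be a function of the whole bit sequence of its level, and the typicality decoder of \cite{boc} uses this freedom. A short concatenation argument shows that $\I(\vB;Y)$ is achievable under that definition (Theorem~\ref{th:mi}). Our main contribution concerns how much memory the bit-metrics need. If they factor over blocks of $k$ symbols, then
\begin{align}
\rtag:=\Hh(\vB)-\frac1k\Bigl[r+\Hh(T|Y^k,S)+\sum_{i=1}^m\Hh(B_i^k|Y^k,S,T)\Bigr]\label{eq:rtag}
\end{align}
is achievable. Here $S$ consists of $r$ parity checks on the block, whose values the code fixes, and $T$ is a \emph{tag} that each level can read from its own bits and $S$. We construct $S$ and $T$ for which $\I(\vB;Y)-\rtag$ is exponentially small in $k$ (Theorem~\ref{th:exp}), and we show that faster decay is impossible for a class of channels (Theorem~\ref{th:conv}).

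For example, on the channel of Sec.~\ref{sec:ex}, whose capacity is $1.25$ bits/channel use, memoryless bit-metrics cannot exceed $1.212$ with any code, while memory two achieves $1.218$. On this channel the smallest gap with memory $k$ is $2^{-\Theta(k)}$. Applying \eqref{eq:rbmd} to blocks of length $k$ leaves a gap of order at least $k^{-1/2}$.

The proofs build on known ideas. Theorem~\ref{th:mi} combines concatenation \cite{forney} with minimum entropy decoding \cite{csiszar}. A tag is a common part of the levels in the sense of G\'acs and K\"orner \cite{gk}. We create it by linear hashing, which we analyze as in privacy amplification \cite{bbcm} and Slepian--Wolf coding \cite{sw}; these two tools are combined for channel coding in \cite{renes}. The exponential decay has the same origin as in soft covering \cite{yagli}. The converse uses an auxiliary receiver, following \cite{kg,sb}.

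Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:tag} explains $\rtag$ and compares it with $\rbmd$, Sec.~\ref{sec:ask} treats the additive white Gaussian noise (AWGN) channel, and Sec.~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Main Result}\label{sec:main}

Let $p(y|\vb)$ be a memoryless channel with input $\vb\in\{0,1\}^m$ and input distribution $P$. The output alphabet is $\mathbb{R}^d$ or a finite set; in the second case, integrals stand for sums. Logarithms are to base $2$. A code consists of a codebook $\cC$, which the decoder searches, and a signaling set $\cS\subseteq\cC$ of equally likely transmitted words. Its rate is $\frac1n\log|\cS|$. A bit-metric decoder outputs
\begin{align}
\operatorname*{argmax}_{\vb^n\in\cC}\ \prod_{i=1}^m q_i(y^n,b_i^n)\label{eq:dec}
\end{align}
where $b_i^n$ is the $i$th level of $\vb^n$ and $q_i\geq0$. Ties count as errors. In \cite{boc}, $q_i$ may depend on $P$ and $p$ only through the distribution of $(B_i,Y)$. We call this the \emph{marginal condition}.

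A rate $R$ is \emph{achievable with input $P$} if there are codes of growing length and rate at least $R-o(1)$ whose average error probability tends to zero, and for which the types of the words in $\cS$ tend to $P$ uniformly. By Fano's inequality, this requires $R\leq\I(\vB;Y)$ for any decoder.

\begin{theorem}\label{th:mi}
There is a bit-metric $q$, determined by $n$ and the output alphabet alone, such that the decoder \eqref{eq:dec} with $q_1=\dots=q_m=q$ achieves every rate below $\I(\vB;Y)$, for every channel $p$ and every input $P$. In particular, $q$ satisfies the marginal condition.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mi}.
\end{IEEEproof}

For $n=Nk$, let $y[j]$ and $b_i[j]$ be the $j$th blocks of $k$ consecutive entries of $y^n$ and $b_i^n$. The bit-metrics have \emph{memory $k$} if
\begin{align}
q_i(y^n,b_i^n)=\prod_{j=1}^N q_{ij}(y[j],b_i[j]).\label{eq:mem}
\end{align}
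The nonnegative factors $q_{ij}$ may depend on the channel and on the code. Memory one is the conventional, memoryless case. Let $\Cm_k(P)$ be the supremum of the rates achievable with input $P$ and memory $k$. With Gallager's function $\EG$ \cite{gallager}, define
\begin{align}
\EG(\rho,Q)&:=-\log\int\Bigl(\sum_{\vb}Q(\vb)p(y|\vb)^{\frac1{1+\rho}}\Bigr)^{1+\rho}\mathrm{d}y\\
E_0(\rho)&:=\max_Q\ \bigl[\EG(\rho,Q)-(1+\rho)\D(P\Vert Q)\bigr]\label{eq:e0}
\end{align}
where $Q$ ranges over the distributions with the same support as $P$. If $\Hh(\vB|Y)=0$, then already $\rbmd=\I(\vB;Y)$, so we exclude this case.

\begin{theorem}\label{th:exp}
Suppose $\Hh(\vB|Y)>0$. There are $c>0$, $\rho_0>0$ and $k_0$, depending only on $p$ and $P$, such that the following holds for all $k\geq k_0$.
\begin{enumerate}
\item We have $\Cm_k(P)\geq\I(\vB;Y)-2^{-ck}$.
\item For $0<R<\I(\vB;Y)$ and $0<\rho\leq\rho_0$, the rate $R$ is achievable with input $P$, memory $k$ and maximal error probability at most
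\begin{align}
2^{-n[E_0(\rho)-\rho R-\rho2^{-ck}]+o(n)}.\label{eq:exponent}
\end{align}
\end{enumerate}
In both statements, $\cC$ can be taken to be a coset of a binary linear code.
\end{theorem}
\begin{IEEEproof}
We use the tags of Sec.~\ref{sec:tag}. They are constructed in Appendix~\ref{app:exp}.
\end{IEEEproof}

A gap of $\epsilon$ thus needs memory $O(\log\frac1\epsilon)$. For each received block, the demapper then hands the decoder $m$ tables of $2^k$ numbers, which is polynomial in $1/\epsilon$. The next theorem shows that this order of memory is necessary in general.

\begin{theorem}\label{th:conv}
Let the output alphabet be finite, let $P$ be strictly positive, and let the $2^m$ distributions $p(\cdot|\vb)$ be linearly independent. Suppose two outputs $u,v$ of positive probability satisfy
\begin{align}
P_{B_i|Y}(\cdot|u)=P_{B_i|Y}(\cdot|v)\ \text{ for all }i,\qquad P_{\vB|Y}(\cdot|u)\neq P_{\vB|Y}(\cdot|v).\label{eq:uv}
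\end{align}
Then $\Cm_k(P)<\I(\vB;Y)$ for every $k$. If moreover all values of $P$ and $p$ are rational, then there is a $c'<\infty$ with $\Cm_k(P)\leq\I(\vB;Y)-2^{-c'k}$ for every $k$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Memory Two Can Beat All Memoryless Bit-Metrics}\label{sec:ex}

Let $m=2$ and consider the \emph{parity channel} with six outputs,
\begin{align}
Y=\begin{cases}(B_1,B_2),&\text{with probability }1/4\\ B_1\oplus B_2,&\text{with probability }3/4.\end{cases}
\end{align}
The uniform input $P$ attains the capacity $5/4$ and has $\rbmd=1/2$. We show in Appendix~\ref{app:conv} that with memory one, whatever the code and the input distribution, no rate above
\begin{align}
\log(1+3^{1/4})<1.212\label{eq:exbound}
\end{align}
is achievable. This bound covers the LM rate and its product and superposition improvements, for every memoryless bit-metric.

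Now take $k=2$, write $B_{ij}$ for the bit of level $i$ at time $j$, and let $S=B_{11}\oplus B_{22}$ and $T=B_{11}$. Given $S$, both levels can read $T$. The pair $(S,T)$ and the two parities determine all four bits. Given $(Y^2,S)$, the tag is known unless both outputs are parities, in which case it is uniform. Lemma~\ref{lem:tag} below gives
\begin{align}
\Cm_2(P)\geq\rtag=2-\frac12\Bigl[1+\frac9{16}+0\Bigr]=\frac{39}{32}>1.218.
\end{align}

\subsection{The Block Version of $\rbmd$ Can Converge Slowly}

The two parity outputs satisfy \eqref{eq:uv}, so Theorems~\ref{th:exp} and~\ref{th:conv} give $5/4-\Cm_k(P)=2^{-\Theta(k)}$ for the parity channel. Suppose we instead apply \eqref{eq:rbmd} to blocks, with an arbitrary distribution of $\vB^k$ of entropy $H$. Let $J$ be the number of outputs in the block that show both bits. Given their positions, $Y^k$ is a function of $\vB^k$ with at most $2^{k+J}$ values, so $\I(\vB^k;Y^k)\leq\E[\min\{k+J,H\}]$. Given $Y^k$, either level determines the other. Therefore
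\begin{align}
H-\sum_{i=1}^2\Hh(B_i^k|Y^k)=2\I(\vB^k;Y^k)-H\leq\frac{5k}4-\E\bigl[|k+J-H|\bigr].
\end{align}
Since $J$ is binomial, the last expectation is at least a constant times $\sqrt k$, uniformly in $H$. A gap of $\epsilon$ then needs $k$ of order at least $\epsilon^{-2}$ instead of $\log\frac1\epsilon$.

\section{$\rtag$, $\rbmd$, and Error Exponents}\label{sec:tag}

\subsection{Tags}

Let $\cA:=\{i\colon\Hh(B_i|Y)>0\}$ be the set of \emph{noisy} levels, which we assume to be nonempty. The other levels are functions of the output and need no tag. We write $x$ for a block of $k$ labels and $x_i\in\{0,1\}^k$ for its $i$th level. Let $S\colon\{0,1\}^{mk}\to\{0,1\}^r$ be linear over the binary field. A function $T$ of $x$ is a \emph{tag} for $S$ if, for each $i\in\cA$, the value $T(x)$ is determined by $(S(x),x_i)$.

Let $\pi(\vb|y)$ be a conditional distribution with the same support as $P_{\vB|Y}$. We extend it to blocks as a product, and we use the letter $\pi$ also for the probabilities that it induces. Probabilities conditioned on an event of probability zero are set to zero. For an output block $y$, define
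\begin{align}
g(x|y):=\pi\bigl(T(x)\,\big|\,y,S(x)\bigr)\prod_{i\in\cA}\pi\bigl(x_i\,\big|\,y,S(x),T(x)\bigr)\prod_{i\notin\cA}\pi(x_i|y).\label{eq:g}
\end{align}
On a coset $\{x\colon S(x)=s\}$, each factor in \eqref{eq:g} is a function of $y$ and of one level; the first factor can be assigned to any noisy level. So on each coset, $g$ is a product of bit-metrics. Summing first over the blocks with a given tag and then over the tag, we obtain
\begin{align}
\sum_{x\colon S(x)=s}g(x|y)\leq1\quad\text{for all }s,y.\label{eq:norm}
\end{align}

\subsection{$\rtag$ and $\rbmd$}

In \eqref{eq:rtag}, the pairs $(\vB_1,Y_1),\dotsc,(\vB_k,Y_k)$ are independent copies of $(\vB,Y)$, and $S$ and $T$ are evaluated at $\vB^k$.

\begin{lemma}\label{lem:tag}
For every $k$, every linear $S$ and every tag $T$, each positive rate below $\rtag$ is achievable with input $P$ and memory $k$, with $\cC$ a coset of a binary linear code. The metric of a block is \eqref{eq:g} with $\pi=P_{\vB|Y}$.
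\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tag}.
\end{IEEEproof}

The choice $k=1$, $r=0$ with constant $T$ recovers \eqref{eq:rbmd}. If all levels are noisy, the chain rule gives
\begin{align}
k\rtag=k\Hh(\vB)-r-\sum_{i=1}^m\Hh(B_i^k|Y^k,S)+(m-1)\Hh(T|Y^k,S).
\end{align}
The last term is the gain from the tag: uncertainty that the levels share is paid for once instead of $m$ times. To prove Theorem~\ref{th:exp}, we take $r$ somewhat smaller than $k\Hh(\vB|Y)$. The blocks are then not decodable on their own, but hardly any parity check is wasted. We arrange that nearly all of the remaining uncertainty lies in the tag.

\begin{remark}
In Lemma~\ref{lem:tag}, the metric of level $i$ is computed from the tag map and the distribution of $(B_i^k,Y^k)$ given $S=s$. This is the marginal condition for blocks. We claim the single-letter marginal condition only in Theorem~\ref{th:mi}.
\end{remark}

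\subsection{Error Exponents and Codebook Mismatch}

Error exponents and codebook mismatch for shaped BMD are raised as research questions in \cite{boc}. Theorem~\ref{th:exp} addresses both, since the decoder searches a whole coset although only shaped words are sent. For finite output alphabets, it is known \cite{poltyrev,nakiboglu} that $E_0(\rho)=\min_V[\D(V\Vert p|P)+\rho\I(P,V)]$, where $V$ ranges over channels. Hence $\sup_{\rho\geq0}[E_0(\rho)-\rho R]$ is the sphere packing exponent, which limits codes of composition $P$ under any decoder \cite[Ch.~10]{ck}. By concavity, the supremum is attained in $[0,\rho_0]$ if $E_0(\rho_0)/\rho_0\leq R<\I(\vB;Y)$. This interval is nonempty unless $E_0$ is linear on $[0,\rho_0]$. At these rates, \eqref{eq:exponent} comes within $\rho_02^{-ck}$ of the sphere packing exponent.

\section{$2^m$-ASK on the AWGN Channel}\label{sec:ask}

Consider amplitude shift keying (ASK) with $m\geq2$ and points $\xi_{\vb}\in\{\pm1,\pm3,\dotsc,\pm(2^m-1)\}$ labeled by the binary reflected Gray code. Given $\vB=\vb$, the output is Gaussian with mean $\Delta\xi_{\vb}$ and variance one, where $\Delta>0$. In Appendix~\ref{app:tag}, all transmitted words have one type, which can be chosen with at most the power of $P$. With the optimal $\Delta$ and $P$, Theorem~\ref{th:exp} therefore brings BMD within $2^{-ck}$ of the ASK capacity at any given signal-to-noise ratio, for large $k$.

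For strictly positive $P$, such as a Maxwell--Boltzmann distribution, the LM rates of memoryless bit-metrics stay bounded away from $\I(\vB;Y)$. To see this, recall that the LM rate of $q(y,\vb)=\prod_iq_i(y,b_i)$ is the supremum of $\E[L(\vB,Y)]$ over $\sigma\geq0$ and positive functions $a$, where
\begin{align}
L(\vb,y)=\log\frac{q(y,\vb)^\sigma a(\vb)}{\sum_{\vb'}P(\vb')q(y,\vb')^\sigma a(\vb')}.
\end{align}
Let $\chi(\vb)=(-1)^{b_1+b_2}$ if $b_3=\dots=b_m=0$, and $\chi(\vb)=0$ otherwise. Let $\psi(y)$ be the sign of $y$ for $|y|\leq1$ and zero elsewhere. For small $|\epsilon|$,
\begin{align}
P(\vb)p(y|\vb)+\epsilon\chi(\vb)\psi(y)
\end{align}
is a joint density with unchanged input and output marginals. Let $I_\epsilon$ be its mutual information. The function $L$ is bounded above, and we may assume that $\E[L]$ is finite. The sum $\sum_{\vb}\chi(\vb)L(\vb,y)$ does not depend on $y$, and $\psi$ integrates to zero. Thus $\E[L]$ does not depend on $\epsilon$, and so $\E[L]\leq I_\epsilon$.

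The derivative of $I_\epsilon$ at zero is $\Delta\log(e)\sum_{\vb}\chi(\vb)\xi_{\vb}$. Flipping $b_1$ changes the sign of $\xi_{\vb}$, so this sum equals $2(\xi_{000\cdots0}-\xi_{010\cdots0})\neq0$. Hence one $\epsilon$, independent of $q$, has $I_\epsilon<\I(\vB;Y)$. For large $k$, the rate in Theorem~\ref{th:exp} exceeds $I_\epsilon$, and with it $\rbmd$ and the LM rate of every memoryless bit-metric with input $P$.

\section{Conclusions}\label{sec:conc}

Decoding with a product of metrics over the bit-levels costs no rate if each metric may have memory along its own level. Memory of order $\log\frac1\epsilon$ suffices for a gap of $\epsilon$, and it is necessary for the rational channels of Theorem~\ref{th:conv}. The gains do not apply to receivers that pass one log-likelihood ratio per bit, and we have not considered how to carry out the search in \eqref{eq:dec} efficiently.

The best constant $c$ remains open, as does a converse like Theorem~\ref{th:conv} for ASK on the AWGN channel.

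\appendices

\section{Proof of Theorem~\ref{th:mi}}\label{app:mi}

\emph{Bit-metric:} Fix nested partitions of the output alphabet that generate its Borel sets, such that the $k$th partition has at most $2^k$ cells. Let $[y]_k$ be the cell of $y$. For $n\geq2$, set $k=\lfloor(\log n)^{1/3}\rfloor$ and $N=\lfloor n/k\rfloor$. Let $\hat y[j]$ be the block $y[j]$ with each entry replaced by its cell in the $k$th partition. For $a^n\in\{0,1\}^n$, define
\begin{align}
q(y^n,a^n):=\max_V\prod_{j=1}^NV\bigl(a[j]\,\big|\,\hat y[j]\bigr)\label{eq:univ}
\end{align}
where $V$ ranges over conditional distributions. The maximizer is the empirical conditional distribution, so the values of $q$ on one conditional type class of $(a[1],\dotsc,a[N])$ sum to at most one. Counting types and the last $n-Nk$ bits, we get for every $y^n$
\begin{align}
\sum_{a^n}q(y^n,a^n)\leq2^k(N+1)^{2^{k+k^2}}=2^{o(n)}.\label{eq:kraft}
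\end{align}

\emph{Code construction:} Let $0<R<R'<\I(\vB;Y)$ and $\delta=(R'-R)/2$. By martingale convergence, $\I(\vB;[Y]_l)>R'$ for some $l$. Apply the constant composition coding theorem \cite[Ch.~10]{ck} to the channel with output $[Y]_l$. For large $k$, it gives an inner code of length $k$ with at least $2^{kR'}$ words, whose common type tends to $P$ and whose maximal error probability $\lambda_k$ tends to zero. For $k\geq l$, its decoder is a function of $\hat y[j]$. Draw $\lceil2^{nR}\rceil$ code words independently. Each consists of $N$ independent, uniformly chosen inner words, followed by fixed padding.

\emph{Analysis:} For level $i$, take in \eqref{eq:univ} the equal mixture of the uniform distribution and the point mass at level $i$ of the inner decoder's decision. If this decoder fails on $K$ blocks, the product metric of the transmitted word is at least $2^{-m(N+kK)}$. We have $\E[N+kK]\leq n(1/k+\lambda_k)=o(n)$. By Markov's inequality, the metric is at least $2^{-n\delta}$ with probability tending to one.

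By \eqref{eq:kraft}, at most $2^{n\delta+o(n)}$ sequences have a product metric of $2^{-n\delta}$ or more. The other code words are independent of $Y^n$. The probability that one of them is such a sequence is at most $2^{nR+n\delta-NkR'+o(n)}=2^{-n\delta+o(n)}$. Fix a code that is at least as good as the average and discard its worse half, which also removes repeated words. Taking $\cS=\cC$ completes the proof.

\section{Proof of Lemma~\ref{lem:tag}}\label{app:tag}

We first prove a bound that also yields the error exponent. Let $Q$ have the same support as $P$, let $g$ be as in \eqref{eq:g}, and define
\begin{align}
\Psi:=\E\Bigl[\Bigl(\frac{2^rQ^k(X)}{g(X|Y^k)}\Bigr)^{\rho}\Bigr]\label{eq:psi}
\end{align}
where $X\sim Q^k$ is the input block and $Y^k$ is the resulting output.

\begin{lemma}[Coset Coding]\label{lem:coset}
Let $0<\rho\leq1$, $\Psi<\infty$ and $0<R<\Hh(\vB)-r/k$. For $n=Nk\to\infty$, there are cosets $\cC$ of binary linear codes and sets $\cS\subseteq\cC$ of at least $2^{nR-o(n)}$ words, whose common type tends to $P$, such that BMD with memory $k$ has maximal error probability at most
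\begin{align}
2^{n[\rho R+(1+\rho)\D(P\Vert Q)]+o(n)}\,\Psi^{n/k}.\label{eq:cosetbound}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\ell=\lceil n(\Hh(\vB)-R)\rceil-Nr>0$, and let $G$ be a uniformly random binary $\ell\times mn$ matrix. The linear map
\begin{align}
\Phi(\vb^n):=\bigl(S(\vb[1]),\dotsc,S(\vb[N]),G\vb^n\bigr)
\end{align}
partitions the sequences into at most $2^{\ell+Nr}$ cosets. On each coset, $g^N(\vb^n|y^n):=\prod_jg(\vb[j]\,|\,y[j])$ is a product of bit-metrics of the form \eqref{eq:mem}. Let $e(\vb^n)$ be the error probability when $\vb^n$ is sent and the decoder searches the coset of $\vb^n$.

By \eqref{eq:norm}, at most $1/g^N(\vb^n|y^n)$ sequences have the same $N$ values of $S$ as $\vb^n$ and a metric at least as large. Each of them other than $\vb^n$ lies in the coset of $\vb^n$ with probability $2^{-\ell}$. With the union bound and $\min\{1,z\}\leq z^\rho$,
\begin{align}
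\E_G[e(\vb^n)]\leq2^{-\rho\ell}\E\bigl[g^N(\vb^n|Y^n)^{-\rho}\,\big|\,\vb^n\text{ sent}\bigr].
\end{align}
Multiplying by $Q^n(\vb^n)^{1+\rho}$ and summing gives
\begin{align}
\sum_{\vb^n}Q^n(\vb^n)^{1+\rho}\E_G[e(\vb^n)]\leq2^{-\rho(\ell+Nr)}\Psi^N\leq2^{-\rho n(\Hh(\vB)-R)}\Psi^N.\label{eq:sum}
\end{align}
Let $\cT$ be a type class whose type tends to $P$ and vanishes where $P$ does. Then $|\cT|=2^{n\Hh(\vB)+o(n)}$, and $Q^n$ has the constant value $2^{-n[\Hh(\vB)+\D(P\Vert Q)]+o(n)}$ on $\cT$. Keep only the terms of \eqref{eq:sum} that belong to $\cT$. It follows that for some $G$, the average of $e$ over $\cT$ is at most \eqref{eq:cosetbound}. For at least half of $\cT$, the value of $e$ is at most twice this average. Some coset $\cC$ contains at least $|\cT|2^{-\ell-Nr-1}=2^{nR-o(n)}$ of these words, and they form $\cS$.
\end{IEEEproof}

To prove Lemma~\ref{lem:tag}, take $Q=P$ and $\pi=P_{\vB|Y}$. Each of the $m+1$ factors of $g(X|Y^k)$ is then the conditional probability of the realized value of a variable with finite range, so its reciprocal has finite mean. By H\"older's inequality, $\Psi<\infty$ for $\rho\leq1/(m+1)$. Consequently,
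\begin{align}
\lim_{\rho\downarrow0}\frac{\log\Psi}\rho=\E\Bigl[\log\frac{2^rP^k(X)}{g(X|Y^k)}\Bigr]=-k\rtag.\label{eq:limit}
\end{align}
Let $0<R<\rtag$. Since $\rtag\leq\Hh(\vB)-r/k$, Lemma~\ref{lem:coset} applies, and \eqref{eq:cosetbound} tends to zero for small enough $\rho$.

\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

\emph{Tilting:} For $0\leq\rho\leq1$, let $Q$ attain the maximum in \eqref{eq:e0}. It exists because $\EG$ is continuous and $\D(P\Vert Q)$ diverges at the boundary. Since $0\leq\EG\leq m\rho$, comparison with $P$ shows that $\D(P\Vert Q)\leq m\rho$. Thus $Q\to P$ as $\rho\to0$. Define
\begin{align}
\Lambda(y):=\sum_{\vb}Q(\vb)p(y|\vb)^{\frac1{1+\rho}},\qquad
\pi(\vb|y):=\frac{Q(\vb)p(y|\vb)^{\frac1{1+\rho}}}{\Lambda(y)}.
\end{align}
Let $\Et$ denote expectation over independent pairs $(\vB_j,Y_j)$ with density $2^{\EG(\rho,Q)}\Lambda(y)^{1+\rho}\pi(\vb|y)$. For $\rho=0$, this is the true density and $\pi=P_{\vB|Y}$. From $Qp\,(Q/\pi)^\rho=\Lambda^{1+\rho}\pi$, we get
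\begin{align}
\Psi=2^{-k\EG(\rho,Q)}\Et[M(X,Y^k)^\rho],\qquad M(x,y):=\frac{2^r\pi(x|y)}{g(x|y)}.\label{eq:M}
\end{align}
For $\rho=0$, the second equality in \eqref{eq:limit} gives
\begin{align}
k\bigl(\I(\vB;Y)-\rtag\bigr)=\Et[\log M(X,Y^k)].\label{eq:gap}
\end{align}

\emph{Parameters:} Set
\begin{align}
h:=\Hh(\vB|Y),\quad\delta:=\frac1{4m}\min_{i\in\cA}\Hh(B_i|Y),\quad r:=\lceil k(h-\delta)\rceil,\quad t:=\lceil2k\delta\rceil.
\end{align}
Since $h\geq4m\delta$, we have $mt\leq r\leq kh$ for large $k$. Consider the single-letter variables
\begin{align}
2^{h-\delta}\pi(\vB|Y),\qquad\frac{2^{-h-\delta}}{\pi(\vB|Y)},\qquad2^{2m\delta}\pi(B_i|Y)\quad(i\in\cA).\label{eq:single}
\end{align}
For $\rho=0$, each has finite mean, and its logarithm has mean at most $-\delta$. So there is a $\theta\in(0,1)$ for which all their $\theta$th moments are below one.

Under $\Et$, each of these moments is the integral of a bounded continuous function of $\pi(\cdot|y)$ against the normalized weight $\Lambda(y)^{1+\rho}$. We have $\Lambda(y)^{1+\rho}\leq\sum_{\vb}p(y|\vb)$, so the moments are continuous at $\rho=0$ by dominated convergence. Choose $c>0$ and $0<\rho_0\leq\theta/(2m)$ such that they are at most $2^{-2c}$ for all $\rho\in[0,\rho_0]$. For blocks with $\pi(x|y)>0$, define
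\begin{align}
U_1:=2^r\pi(x|y),\quad U_2:=\frac{2^{-r-t}}{\pi(x|y)},\quad U_3:=2^{mt}\sum_{i\in\cA}\pi(x_i|y),\quad U:=U_1+U_2+U_3.
\end{align}
The sum $U$ has at most $m+2$ terms. Each is at most $2^m$ times a product of $k$ independent copies of a variable in \eqref{eq:single}. As $z\mapsto z^\theta$ is subadditive,
\begin{align}
\Et[U^\theta]\leq(m+2)2^m2^{-2ck},\qquad0\leq\rho\leq\rho_0.\label{eq:U}
\end{align}

\emph{Tag construction:} Number the levels so that $\cA=\{1,\dotsc,a\}$. Draw independent, uniformly distributed binary matrices $F_1,\dotsc,F_a$ of size $t\times k$ and $F_0$ of size $(r-(a-1)t)\times mk$. Define
\begin{align}
T(x):=F_1x_1,\qquad S(x):=\bigl(F_0x,\ F_2x_2\oplus F_1x_1,\ \dotsc,\ F_ax_a\oplus F_1x_1\bigr).
\end{align}
Each noisy level obtains $T(x)$ from $F_ix_i$ and $S(x)$, so $T$ is a tag.

\emph{Collisions:} Let $x'\neq x$. If $x_i'\neq x_i$ for all $i\in\cA$, the difference of $(S,T)(x')$ and $(S,T)(x)$ is uniform on $\{0,1\}^{r+t}$. Otherwise, $F_0$ alone shows that $S(x')=S(x)$ has probability at most $2^{-r+(a-1)t}\leq2^{-r-t}2^{mt}$. With $\beta:=1+2^{mt}|\{i\in\cA\colon x_i'=x_i\}|$, we have in both cases
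\begin{align}
\Pr[S(x')=S(x)]\leq2^{-r}\beta,\qquad\Pr[(S,T)(x')=(S,T)(x)]\leq2^{-r-t}\beta.\label{eq:coll}
\end{align}
Fix $x,y$ with $\pi(x|y)>0$ and define
\begin{align}
A_1:=2^r\sum_{x'\colon S(x')=S(x)}\pi(x'|y),\qquad
A_2:=\sum_{x'\colon(S,T)(x')=(S,T)(x)}\frac{\pi(x'|y)}{\pi(x|y)}.
\end{align}
Let $\E_F$ be the average over the matrices. Separating the term $x'=x$ and using \eqref{eq:coll},
\begin{align}
\E_F[A_1]\leq U_1+1+U_3\leq1+U,\qquad\E_F[A_2]\leq1+U_2(1+U_3)\leq(1+U)^2.\label{eq:A}
\end{align}

\emph{Analysis:} Write $s=S(x)$ and $\tau=T(x)$, so that $A_1=2^r\pi(s|y)$ and $A_2=1/\pi(x|y,s,\tau)$. In \eqref{eq:g}, the factor of each noisy level is at least $1/A_2$, and the factors of the other levels equal one. Hence $g(x|y)\geq\pi(\tau|y,s)A_2^{-m}$. Since $\pi(x|y)=\pi(s|y)\pi(\tau|y,s)/A_2$, we get
\begin{align}
M(x,y)\leq A_1A_2^{m-1}.\label{eq:MA}
\end{align}
Put $K:=2m(m+2)2^m/\theta$. Choose $k_0$ such that $mt\leq r\leq kh$ and $K\log(e)\leq2^{ck}$ for $k\geq k_0$. We use the inequality $(1+U)^\theta\leq1+U^\theta$.

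For statement 1), take $\rho=0$. By \eqref{eq:A}, \eqref{eq:MA} and Jensen's inequality,
\begin{align}
\E_F[\log M]\leq2m\log(1+U)\leq\frac{2m\log(e)}\theta U^\theta.
\end{align}
By \eqref{eq:gap} and \eqref{eq:U}, some choice of the matrices has $\I(\vB;Y)-\rtag\leq K\log(e)2^{-2ck}\leq2^{-ck}$. Lemma~\ref{lem:tag} now gives 1).

For statement 2), take $0<\rho\leq\rho_0$. The function $A_1^\rho A_2^{(m-1)\rho}$ is concave in $(A_1,A_2)$, because $m\rho\leq1$. Using also $2m\rho/\theta\leq1$, we have
\begin{align}
\E_F[M^\rho]\leq(1+U)^{2m\rho}\leq(1+U^\theta)^{2m\rho/\theta}\leq1+\frac{2m\rho}\theta U^\theta.
\end{align}
By \eqref{eq:M} and \eqref{eq:U}, some choice of the matrices has $\Psi\leq2^{-k\EG(\rho,Q)}(1+\rho K2^{-2ck})$, and so $\frac1k\log\Psi\leq-\EG(\rho,Q)+\rho2^{-ck}$. Since $R<\I(\vB;Y)\leq\Hh(\vB)-r/k$, Lemma~\ref{lem:coset} applies and gives \eqref{eq:exponent}.

\section{Proof of Theorem~\ref{th:conv} and of the Bound \eqref{eq:exbound}}\label{app:conv}

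We delete outputs that never occur. Fix a code with at least two words and bit-metrics with memory $k$. We may assume that all $q_{ij}$ are positive: there are finitely many outputs and code words, so replacing zeros by a small enough number preserves all correct decisions.

Let $\bar q_j(y,x):=\prod_iq_{ij}(y,x_i)$ be the metric of block $j$. A map $\omega$ from a set of input blocks to the output blocks is \emph{reversing} for block $j$ if
\begin{align}
\bar q_j(\omega(x),x)\,\bar q_j(\omega(x'),x')\leq\bar q_j(\omega(x),x')\,\bar q_j(\omega(x'),x)\label{eq:rev}
\end{align}
for all $x,x'$ in its domain. The following lemma is a simple case of the pairwise argument of Somekh-Baruch \cite{sb}. We prove it because our metrics may vary from block to block.

\begin{lemma}[Auxiliary Receiver]\label{lem:aux}
For each $j$, let $\omega_j$ be reversing for block $j$. Let $Z_j\in\{Y[j],*\}$ be generated from the input block $X[j]$ and the output block $Y[j]$, independently across blocks, such that $Z_j=*$ only if $\omega_j(X[j])$ is defined and equals $Y[j]$. If BMD has average error probability $P_e$, then
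\begin{align}
(1-P_e)\log|\cS|\leq1+\sum_{j=1}^N\I(X[j];Z_j).
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $z^N$. A transmitted word that is compatible with $z^N$ determines the channel output: block $j$ is $\omega_j(x[j])$ if $z_j=*$, and $z_j$ otherwise. Take two compatible words $w\neq w'$, with outputs $y,y'$, and let $\bar q$ be the metric of a whole word. Multiplying \eqref{eq:rev} over the blocks with $z_j=*$ gives $\bar q(y,w)\bar q(y',w')\leq\bar q(y,w')\bar q(y',w)$. So $w$ and $w'$ cannot both be decoded correctly. Let a receiver that sees $z^N$ output the unique compatible word that BMD decodes correctly, if there is one. This receiver is correct whenever BMD is. The claim follows from Fano's inequality and the conditional independence of the $Z_j$ given the input.
\end{IEEEproof}

\subsection{Proof of the Bound \eqref{eq:exbound}}

Let $k=1$, fix $j$, and set $f(\vb):=\log\bar q_j(1,\vb)-\log\bar q_j(0,\vb)$, where $0$ and $1$ are the parity outputs. Since $f$ is a sum over the levels, $f(00)+f(11)=f(01)+f(10)$. So the even labels have values $f_0\pm d_0$ and the odd labels have values $f_0\pm d_1$, with $d_0,d_1\geq0$. If $d_1\geq d_0$, select both even labels and an odd label of value $f_0-d_1$. Otherwise, select both odd labels and the even label of value $f_0+d_0$. Among the three selected labels, no odd one has a larger value than an even one. This says that the parity map is reversing on them.

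Let $Z_j=*$ whenever the input is selected and the output is a parity. Let $\alpha$ be the probability of the selected labels and let $H_2$ be the binary entropy function. Then
\begin{align}
\I(X[j];Z_j)=\tfrac14\Hh(X[j])+\tfrac34H_2(\alpha)\leq H_2(\alpha)+\tfrac\alpha4\log3\leq\log(1+3^{1/4})
\end{align}
and Lemma~\ref{lem:aux} gives the bound.

\subsection{Proof of Theorem~\ref{th:conv}}

\emph{A reversing map:} Let $p_0$ and $p_1$ be the posteriors, under the input $P^k$, of the output blocks $y_0=(u,u,\dotsc,u)$ and $y_1=(v,u,\dotsc,u)$. By \eqref{eq:uv}, they differ, but they give each level $x_i$ the same distribution. Let $\gamma\in(0,1]$ be the smallest positive value of $p_1(\cD)-p_0(\cD)$ over all sets $\cD$ of input blocks. It does not depend on the metrics.

Fix $j$ and set $f(x):=\log\bar q_j(y_1,x)-\log\bar q_j(y_0,x)$. This is a sum over the levels, so it has the same mean under $p_0$ and $p_1$. Hence the right-continuous step function $\phi(z):=p_1(f\leq z)-p_0(f\leq z)$ has integral zero. If $\phi(z)>0$ for some $z$, let $\cD=\{f\leq z\}$. Otherwise $\phi$ vanishes everywhere. In that case, pick $x^*$ with $p_1(x^*)>p_0(x^*)$ and let $\cD=\{f<f(x^*)\}\cup\{x^*\}$.

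In both cases, $p_1(\cD)-p_0(\cD)\geq\gamma$, and $f(x)\leq f(x')$ for $x\in\cD$, $x'\notin\cD$. The map with $\omega(x)=y_1$ on $\cD$ and $\omega(x)=y_0$ elsewhere is therefore reversing. Let $w(x)$ be the posterior probability of $x$ given $\omega(x)$, under the input $P^k$. Then
\begin{align}
\sum_xw(x)=p_1(\cD)+1-p_0(\cD)\geq1+\gamma.\label{eq:w}
\end{align}

\emph{The auxiliary output:} From here on, we use nats and write $X,Y,Z$ for the variables of block $j$. Let $\kappa$ be the $k$th power of the smallest positive value of $P(\vb)p(y|\vb)$, so that $P^k\geq\kappa$ and $P_Y^k\geq\kappa$. The channel matrix has a right inverse. Let $\lambda\in(0,1]$ be the reciprocal of the largest absolute row sum of this inverse. By taking tensor powers, every block distribution $\mu$ and its output distribution $\nu$ satisfy
\begin{align}
\Vert\nu-P_Y^k\Vert_1\geq\lambda^k\Vert\mu-P^k\Vert_1.\label{eq:inv}
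\end{align}
Set $\zeta:=(\lambda^k\kappa\gamma/16)^2$ and $\eta:=\kappa\zeta^2/4$. If $Y=\omega(X)$, let $Z=*$ with probability $\eta/P_Y^k(Y)$, which is at most $\zeta^2/4$. In all other cases, let $Z=Y$. With $d(x):=\D(p^k(\cdot|x)\Vert P_Y^k)$, we claim that for every distribution $\mu$ of $X$,
\begin{align}
\I(X;Z)\leq\E[d(X)]-\eta\gamma/8.\label{eq:claim}
\end{align}
We use the identity $\I(X;Y)=\E[d(X)]-\D(\nu\Vert P_Y^k)$ and distinguish two cases.

\emph{First case, $\Vert\mu-P^k\Vert_1>\kappa\gamma/8$:} By \eqref{eq:inv} and Pinsker's inequality, $\D(\nu\Vert P_Y^k)\geq2\zeta$. The variable $Z$ is a function of $Y$ and the indicator of $Z=*$. The entropy of this indicator is at most $2\sqrt{\Pr[Z=*]}\leq\zeta$. Hence $\I(X;Z)\leq\E[d(X)]-\zeta$, which implies \eqref{eq:claim}.

\emph{Second case, $\Vert\mu-P^k\Vert_1\leq\kappa\gamma/8$:} The ratios $\mu/P^k$ and $\nu/P_Y^k$ now lie in $[1-\gamma/8,1+\gamma/8]$. We have
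\begin{align}
\Pr[X=x,Z=*]=\eta\,w(x)\frac{\mu(x)}{P^k(x)}=\eta\,\mu_{X|Y}(x|\omega(x))\frac{\nu(\omega(x))}{P_Y^k(\omega(x))}.\label{eq:star}
\end{align}
By \eqref{eq:w} and the first equality in \eqref{eq:star}, $\Pr[Z=*]\geq\eta(1+\gamma)(1-\gamma/8)\geq\eta$. By the second equality, on the event $Z=*$,
\begin{align}
\frac{\mu_{X|Y}(X|Y)}{\mu_{X|Z}(X|*)}=\frac{\Pr[Z=*]\,P_Y^k(Y)}{\eta\,\nu(Y)}\geq\frac{(1+\gamma)(1-\gamma/8)}{1+\gamma/8}\geq1+\frac\gamma2.
\end{align}
For $y\neq*$, the ratio $\mu_{X|Z}(x|y)/\mu_{X|Y}(x|y)$ lies between $1-\zeta^2/4$ and its reciprocal, so it is within $\zeta^2/2$ of one. Bounding the divergence by the $\chi^2$-divergence gives $\D(\mu_{X|Z=y}\Vert\mu_{X|Y=y})\leq\zeta^4/4=\eta\zeta^2/\kappa\leq\eta\gamma/8$. Splitting the following expectation by the value of $Z$, we obtain
\begin{align}
\I(X;Y)-\I(X;Z)=\E\Bigl[\ln\frac{\mu_{X|Y}(X|Y)}{\mu_{X|Z}(X|Z)}\Bigr]\geq\eta\ln\Bigl(1+\frac\gamma2\Bigr)-\frac{\eta\gamma}8\geq\frac{\eta\gamma}8.
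\end{align}
This proves \eqref{eq:claim}.

\emph{The rate bound:} If the types of the transmitted words tend to $P$, then $\sum_j\E[d(X[j])]=n\I(\vB;Y)+o(n)$. Lemma~\ref{lem:aux} and \eqref{eq:claim} give
\begin{align}
\Cm_k(P)\leq\I(\vB;Y)-\frac{\eta\gamma}{8k}<\I(\vB;Y).
\end{align}
If $P$ and $p$ are rational, let $D$ be a common denominator of the values of $P_{\vB|Y}$. Then $\gamma\geq D^{-k}$. The quantity $\eta\gamma$ is a constant times a product of fixed powers of $\lambda^k$, $\kappa$ and $\gamma$, so $\eta\gamma/(8k)\geq2^{-c'k}$ for some $c'$ and all $k\geq1$.

\end{document}
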